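\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Q}{\mathcal Q}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\title{On the Horizon-Free Sample Complexity of\\ Stochastic Autoregressive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A stochastic autoregressive model samples each token from a distribution
determined by the previous $d$ tokens, and answers with the token sampled at
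step $T$. For logistic generators, the answer probabilities can have
pseudo-dimension exponential in $d$, and the known bounds on learning them from
prompt--answer pairs grow with $T$. We prove that long generation causes no
such blow-up in sample complexity. For every $T\ge d^2$, the number of examples
needed for KL error $\eps$ is
\[
 \Theta\left(\frac{d^2+d\log\min\{T,\log(1/\eps)\}}{\eps}\right),
\]
as long as the numerator is at most $2^{cd}$. We also determine the
fat-shattering dimension. We then prove a polynomial bound, independent of $T$,
for networks built from arithmetic operations and comparisons, with arbitrary
real weights. For general classes of bounded pseudo-dimension, the worst-case
dependence on the horizon is exactly $\log\log T$. The main tool is that every
power of an $n$-state stochastic matrix is close to a rational function of the
matrix whose degree is polynomial in $n$ and does not depend on the exponent.
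\end{abstract}

\section{Introduction}\label{sec:introduction}
How strongly the long-run behavior of a random process can depend on its
parameters is an old question in probability. For finite Markov chains there
are classical results on the spectrum~\cite{dmitriev1946,karpelevich1951} and
on the stationary law~\cite{ocinneide1993}. The law at one given time is more
delicate, since it is also affected by periodicity and by transitions so rare
that the chain has not yet mixed.

The same question arises for language models that reason before they answer.
In the framework of Joshi et al.~\cite{joshi2025}, one next-token generator is
iterated $T$ times. Under \emph{end-to-end (e2e) supervision} the learner sees
only prompts and final tokens, and under \emph{chain-of-thought (CoT)
supervision} it also sees the tokens in between. A central aim of this theory is
to learn with a number of examples that does not depend on the horizon $T$.
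For deterministic generators, this is possible with CoT
supervision~\cite{hanneke2026,li2026}. With a bounded context window it is also
possible end to end, because there are then finitely many
generators~\cite{joshi2025}. Once tokens are sampled, the class is infinite and
the generation can mix arbitrarily slowly, so this argument is lost.

We use the stochastic model of Doron-Arad, Mehalel, and
Mossel~\cite{doron2026stochastic}, with a window of length $d$. Let $\Sigma$ be
a finite alphabet containing $0$ and $1$. A \emph{generator} $g$ assigns a
distribution $g(\cdot\mid x)$ on $\Sigma$ to each $x\in\Sigma^d$. Starting from
a prompt $x=(Z_{1-d},\ldots,Z_0)$, it samples
$Z_t\sim g(\cdot\mid Z_{t-d},\ldots,Z_{t-1})$ for $t\ge1$. Its \emph{answer
probability} is $q_g(x)=\Pr(Z_T=1\mid x)$. A learner for a class $\G$ knows $T$
and receives independent pairs $(X,Z_T)$, where $X$ has an unknown law $\mu$ and
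the generator $g\in\G$ is unknown. It returns any function
$\widehat q:\Sigma^d\to[0,1]$, and its error is
\[
 \KL_\mu(q_g\|\widehat q)=\E_{X\sim\mu}\KL\bigl(q_g(X)\,\|\,\widehat q(X)\bigr),
\]
where $\KL$ is the divergence between Bernoulli laws. Let $m(\G,T,\eps)$ be the
least number of examples with which some learner has error at most $\eps$ with
probability at least $2/3$, for all $\mu$ and $g$. By Pinsker's inequality, the
\emph{squared error} $\E(q_g(X)-\widehat q(X))^2$ is at most the KL error.

The basic example is the class $\mathcal L_d$ of \emph{logistic generators},
where $\Sigma=\{0,1\}$, $\sigma(u)=1/(1+e^{-u})$, and
\begin{equation}\label{eq:model}
 \Pr(Z_t=1\mid Z_{t-d},\ldots,Z_{t-1})
 =\sigma\left(b+\sum_{\ell=1}^d w_\ell Z_{t-\ell}\right)
 \qquad(w\in\mathbb R^d,\ b\in\mathbb R).
\end{equation}
Write $\Q_{d,T}=\{q_g:g\in\mathcal L_d\}$. For large $d$ and $T\ge d^2$, the
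known bounds~\cite{doron2026stochastic} are
\begin{equation}\label{eq:known}
 \Omega\left(\frac{d^2}\eps\right)\le m(\mathcal L_d,T,\eps)
 \le O\left(\frac{d^2\log d+d\log(T/\eps)}\eps\right).
\end{equation}
The lower bound rests on the theorem of~\cite{doron2026vc} that autoregressive
linear threshold functions (LTFs) have VC dimension $\Theta(d^2)$. The same
paper shows that, at a doubly exponential horizon, $\Q_{d,T}$ has
pseudo-dimension $2^{\Omega(d)}$. At that horizon the upper bound
in~\eqref{eq:known} is exponential as well. However, the shattering has a very
small margin and gives no lower bound at fixed accuracy. This left open whether
sampling can make e2e learning exponentially more expensive than it is for
deterministic generators.

\paragraph{Our results.}
We show that it cannot, and we determine the sample complexity up to a constant
factor. Throughout, logarithms are natural, and $c,C,d_0,n_0$ are positive
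absolute constants that may change from line to line. Define
\[
 \Phi(d,T,\eps)=d^2+d\log\min\{T,\log(1/\eps)\}.
\]

\begin{theorem}\label{thm:main}
For all $d,T\ge1$ and $0<\eps\le1/200$,
\[
 m(\mathcal L_d,T,\eps)\le C\,\Phi(d,T,\eps)/\eps.
\]
If $d\ge d_0$ and $T\ge d^2$, then at least
$c\min\{\Phi(d,T,\eps),2^{cd}\}/\eps$ examples are necessary, even for squared
error $\eps$.
\end{theorem}

In particular, for every $\eps\ge\exp(-2^d)$ in this range, the sample
complexity is $\Theta(d^2/\eps)$ at all horizons $T\ge d^2$, exactly as for
deterministic LTFs. An exponential cap in the lower bound is unavoidable, since
there are only $2^d$ prompts.

Our second result reconciles this with the exponential pseudo-dimension. The
\emph{fat-shattering dimension} $\fat_\gamma(\Q)$ is the largest $N$ for which
there are inputs $x_1,\ldots,x_N$ and thresholds $t_1,\ldots,t_N$ with the
following property: each $\lambda\in\{0,1\}^N$ has some $q\in\Q$ with
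$(2\lambda_i-1)(q(x_i)-t_i)\ge\gamma$ for all $i$.

\begin{theorem}\label{thm:fat}
For all $d,T\ge1$ and $0<\gamma\le1/4$, we have
$\fat_\gamma(\Q_{d,T})\le C\,\Phi(d,T,\gamma)$. If $d\ge d_0$ and $T\ge d^2$,
then $\fat_\gamma(\Q_{d,T})\ge c\min\{\Phi(d,T,\gamma),2^{cd}\}$, with all
thresholds equal to $1/2$. The same bounds hold for the pseudo-dimension, with
$d^2+d\log T$ in place of $\Phi$.
\end{theorem}

Thus, at any horizon, shattering $N\ge Cd^2$ prompts forces a margin of at most
$\exp(-2^{cN/d})$. The construction in~\cite{doron2026vc} has margin
$\exp(-2^{\Theta(N)})$, and no other construction can avoid the double
exponential.

\paragraph{Implications for general architectures.}
Independence of the horizon is not special to linear scores. A
\emph{$(p,s)$-network} is a class of generators
$g_\theta(a\mid x)\propto\exp u_\theta(x,a)$, $\theta\in\mathbb R^p$, with the
following property. For each $x$, some program computes the logits
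$u_\theta(x,\cdot)$ from $\theta$ and real constants in at most $s$ steps. A
step is an operation $+,-,\times,/$ (never dividing by zero) or a branch on the
sign of a value. Examples are ReLU networks and transformers with hard or linear
attention, followed by softmax sampling. The weights need not be bounded.

\begin{theorem}\label{thm:networks}
Let $\G$ be a $(p,s)$-network, let $0<\eps\le1/200$, and put
$\ell=d\log|\Sigma|+\log(1/\eps)$. For every $T\ge1$,
\[
 m(\G,T,\eps)\le Cp\,\ell^2(\ell+s)/\eps.
\]
\end{theorem}

Finally, suppose we know only the pseudo-dimension of $\G$, by which we mean
that of the functions $(x,a)\mapsto g(a\mid x)$. It is polynomial in the size of
the program even if exponentials are allowed, as in softmax
attention~\cite{karpinski1997}. In this generality some dependence on $T$
remains, and we determine it.

\begin{theorem}\label{thm:general}
Let $n=|\Sigma|^d$, $T\ge3$, and $0<\eps\le1/200$. If $\G$ has pseudo-dimension
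at most $p$, where $p\ge1$, then
\[
 m(\G,T,\eps)\le Cp\bigl(\log(n/\eps)+\log\log T\bigr)/\eps.
\]
If all nonzero next-token probabilities are at least $e^{-R}$, where $R\ge1$,
then $\log\log T$ can be replaced by $\log R$. Conversely, if $n\ge n_0$,
$T\ge\log n$, and $p\log\log T\le\sqrt n$, then some class with $d=1$,
$|\Sigma|=n$, and pseudo-dimension at most $p$ has
$m(\G,T,\eps)\ge cp(\log n+\log\log T)/\eps$.
\end{theorem}

Without a bounded window, the dependence on $T$ can be linear, even for
deterministic classes of VC dimension one~\cite{joshi2025}. All our upper bounds
are statistical. Efficient e2e learning of $\mathcal L_d$ is impossible under
the learning parity with noise assumption~\cite{doron2026stochastic}.

\paragraph{Further related work.}
Horizon-free guarantees are known in tabular reinforcement
learning~\cite{li2021,zhang2022}, where comparisons with discounted processes
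also play a role. They concern rewards summed over time and are at least
polynomial in the number of states, which here is $|\Sigma|^d$. The polygon in
Lemma~\ref{lem:resolvent} was used to locate eigenvalues by Dmitriev and
Dynkin~\cite{dmitriev1946} and Karpelevich~\cite{karpelevich1951}.
Dimension-dependent resolvent bounds appear in~\cite{davies2006}, and resolvent
conditions at finitely many points of the circle are studied
in~\cite{bouabdillah2022}. For scalars in $[0,1]$, powers are known to have
rational approximations of degree independent of the
exponent~\cite{nakatsukasa2018}, and contour integrals are a standard source of
such approximations~\cite{trefethen2006}. We need an approximation in operator
norm that holds for all stochastic matrices, including periodic and
nonreversible ones.

\subsection{Overview of the techniques}\label{sec:overview}
\subsubsection*{Theorems~\ref{thm:main} and~\ref{thm:fat}: logistic generators}
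A generator is a Markov chain $P$ on $n=2^d$ windows, and the entries of $P$ are
rational functions of $e^b,e^{w_1},\ldots,e^{w_d}$. Counting sign patterns of
polynomials bounds the dimension of $\Q_{d,T}$ by about $d$ times the logarithm
of the degree of $P^T$. We can therefore afford any degree polynomial in $n$,
but not the degree $T$.

\paragraph{Removing the horizon.}
If $Pv$ is close to $e^{\ii\theta}v$, then the polygon spanned by the
coordinates of $v$ is almost invariant under rotation by $\theta$. A polygon
with few sides has a large Fourier coefficient of low order, so $e^{\ii\theta}$
is close to a root of unity of order $O(n)$. This lets us push the Cauchy
integral for $P^T$ inside the unit disk, except near these roots. The part of
the contour that matters has length about $1/T$, and the resolvent changes on
the same scale. The two scales cancel, leaving a rational function of degree
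$\operatorname{poly}(n)\log^2(1/\eta)$ for error $\eta$.

\paragraph{Learning.}
The empirical frequencies locate each answer probability to within a factor
$\operatorname{poly}(n)$ of the accuracy we need. Only $\operatorname{poly}(n)$
thresholds then remain relevant. Counting sign patterns gives a list of
$e^{O(\Phi)}$ candidates, which we aggregate on fresh examples.

\paragraph{Shattering with a prescribed margin.}
We start from the idea of~\cite{doron2026vc} of reading digits from a random
counter modulo $4$. To bound the sample complexity from below, all margins must
be of the same order. We therefore let the counter move in both directions: the
rate of movement sets the margin, and the drift stores the digits. We read
$\Theta(d)$ numbers in this way, at any prescribed horizon.

\subsubsection*{Theorems~\ref{thm:networks} and~\ref{thm:general}: general generators}
The same contour shows that $P^T$ is stably determined by the chain stopped at a
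geometric time, together with small residues of that time. These laws are
absorption probabilities, which tolerate relative errors in the transitions.
Rounding on a logarithmic scale then gives the $\log\log T$ bound. For networks,
we compute the absorption probabilities in polylogarithmically many rounds of
additions and multiplications of positive numbers. The horizon enters only as a
constant, and each round needs only comparisons between linear combinations of
logits.

\paragraph{Organization.}
Section~\ref{sec:rational} constructs the rational approximation.
Section~\ref{sec:learning} gives the upper bounds for logistic generators, and
Section~\ref{sec:shattering} gives the lower bounds and proves
Theorems~\ref{thm:main} and~\ref{thm:fat}. Section~\ref{sec:general} proves
Theorems~\ref{thm:networks} and~\ref{thm:general}.

\section{Replacing Many Steps by One Rational Function}\label{sec:rational}

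In this section, fix $n\ge2$ and $T\ge1$. We write $\|\cdot\|$ for the maximum
norm on $\mathbb C^n$ and for the induced matrix norm, which is the largest
$\ell_1$ norm of a row. Write $[n]=\{1,\ldots,n\}$, and define
\[
 \dist(\theta)=\min\{|\theta-2\pi a/k|:a\in\mathbb Z,\ k\in[3n]\},
 \qquad M=26n^{3/2}.
\]
The function $\dist$ has at most $9n^2$ zeros modulo $2\pi$. The first lemma
bounds the resolvent away from them.

\begin{lemma}\label{lem:resolvent}
Let $P$ be a nonnegative $n\times n$ matrix with row sums at most $1$. For all
$\theta\in\mathbb R$ and $v\in\mathbb C^n$,
\[
 \dist(\theta)\|v\|\le M\|(e^{\ii\theta}I-P)v\|.
\]
\end{lemma}
\begin{proof}
Assume $\|v\|=1$ and put $\delta=\|(e^{\ii\theta}I-P)v\|$. Let $K$ be the convex
hull of $0,v_1,\ldots,v_n$, with support function
$h(\phi)=\max_{u\in K}\re(e^{-\ii\phi}u)$. Write
$\widehat h(k)=\frac1{2\pi}\int_0^{2\pi}h(\phi)e^{-\ii k\phi}\,d\phi$.
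Each $(Pv)_j$ lies in $K$, so each $e^{\ii\theta}v_j$ is within distance
$\delta$ of $K$. Hence $h(\phi)+\delta-h(\phi-\theta)\ge0$ for all $\phi$. This
nonnegative function has mean $\delta$, so its Fourier coefficients have modulus
at most $\delta$. That is,
\begin{equation}\label{eq:rotation}
 |1-e^{-\ii k\theta}|\,|\widehat h(k)|\le\delta\qquad(k\ge1).
\end{equation}

We now find a large Fourier coefficient. Let the edges of $K$ have lengths $l_j$
and outer normals $e^{\ii\phi_j}$, where a segment counts as two edges. There
are at most $n+1$ edges, and $l=\sum_jl_j\ge2$. Between consecutive normals we
have $h+h''=0$, and $h'$ jumps by $l_j$ at $\phi_j$. Thus
\[
 S_k:=\sum_jl_je^{-\ii k\phi_j}=2\pi(1-k^2)\widehat h(k).
\]
We use the standard Fej\'er kernel argument for power sums
(see~\cite[Chapter~5]{montgomery1994}). Put $J=3n\ge2(n+1)$. The kernel
$F(\phi)=\sum_{|k|<J}(1-|k|/J)e^{\ii k\phi}$ is nonnegative and $F(0)=J$, so
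\[
 \sum_{|k|<J}\left(1-\frac{|k|}J\right)|S_k|^2
 =\sum_{j,j'}l_jl_{j'}F(\phi_j-\phi_{j'})
 \ge J\sum_jl_j^2\ge2l^2.
\]
The term $k=0$ equals $l^2$, and the other weights sum to $J-1$. Hence some
$1\le k<J$ has $|S_k|\ge2/\sqrt J$, and so
$|\widehat h(k)|\ge1/(\pi k^2\sqrt J)$. Also,
$|1-e^{-\ii k\theta}|\ge(2k/\pi)\dist(\theta)$. By~\eqref{eq:rotation},
$\dist(\theta)\le\frac{\pi^2}2J^{3/2}\delta\le M\delta$.
\end{proof}

We next choose a contour that serves all stochastic matrices. Let $\Gamma$ be
the closed curve
\begin{equation}\label{eq:contour}
 z(\theta)=\left(1+\frac1T-\frac{\kappa(\theta)}2\right)e^{\ii\theta},
 \qquad
 \kappa(\theta)=\max\left\{\frac1T,\frac{\dist(\theta)}M\right\}
 \qquad(0\le\theta\le2\pi).
\end{equation}
Then $1/2\le|z(\theta)|\le3/2$, and $z$ is $2$-Lipschitz in $\theta$. Write
$R_P(z)=(zI-P)^{-1}$ and $A=32n^2M$.

\begin{lemma}\label{lem:contour}
Every stochastic $n\times n$ matrix $P$ satisfies
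\begin{equation}\label{eq:cauchy}
 \|R_P(z(\theta))\|\le\frac2{\kappa(\theta)}\le2T,
 \qquad
 P^T=\frac1{2\pi\ii}\int_\Gamma z^TR_P(z)\,dz.
\end{equation}
Moreover, for every $L\ge0$,
\begin{equation}\label{eq:tail}
 \frac1{2\pi}\int_{\dist(\theta)\ge2ML/T}|z|^T\,|dz|\le\frac{Ae^{-L}}T.
\end{equation}
\end{lemma}
\begin{proof}
Put $r_0=1+1/T$. The bound $\|P\|=1$ and Lemma~\ref{lem:resolvent}, applied to
$P/r_0$, give $\|(r_0e^{\ii\theta}I-P)v\|\ge\kappa(\theta)\|v\|$. Hence
$\|(re^{\ii\theta}I-P)v\|\ge\kappa(\theta)\|v\|/2$ whenever
$|z(\theta)|\le r\le r_0$. This gives the resolvent bound and shows that all
eigenvalues of $P$ lie inside $\Gamma$. Cauchy's formula
completes~\eqref{eq:cauchy}.

By~\eqref{eq:contour}, $|z(\theta)|^T\le\exp(1-T\dist(\theta)/(2M))$.
Integrating on both sides of each zero of $\dist$ bounds the left side
of~\eqref{eq:tail} by
\[
 \frac{2e}{2\pi}\cdot18n^2\int_{2ML/T}^\infty e^{-Tu/(2M)}\,du
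 =\frac{36e}\pi\cdot\frac{n^2Me^{-L}}T\le\frac{Ae^{-L}}T.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rational}
For every $0<\eta\le1/4$, there is a real rational function $f$, whose numerator
and denominator have degree at most $Cn^{7/2}\log^2(n/\eta)$, with the following
property. For every stochastic $n\times n$ matrix $P$, no pole of $f$ is an
eigenvalue of $P$, and $\|P^T-f(P)\|\le\eta$.
\end{lemma}
\begin{proof}
Set $L=\lceil\log_2(6A/\eta)\rceil$. By Lemma~\ref{lem:contour}, the part of
$\Gamma$ where $\dist(\theta)\ge2ML/T$ contributes norm at most $2Ae^{-L}$ to
the integral in~\eqref{eq:cauchy}. The other angles are covered by $9n^2$
intervals of length $4ML/T$. We can therefore split the rest of $\Gamma$ into
$O(n^2ML)$ arcs $\Gamma_j$, each of diameter at most $1/(4T)$. Fix
$z_j\in\Gamma_j$. Since $\|R_P(z_j)\|\le2T$, every $z\in\Gamma_j$ satisfies
\[
 R_P(z)=\sum_{k\ge0}(z_j-z)^kR_P(z_j)^{k+1},
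\]
and the terms with $k\ge L$ have total norm at most $4T2^{-L}$. Define
\[
 f_0(u)=\sum_j\sum_{k=0}^{L-1}\frac1{(z_j-u)^{k+1}}
 \cdot\frac1{2\pi\ii}\int_{\Gamma_j}z^T(z_j-z)^k\,dz.
\]
This function does not depend on $P$, has degree $O(n^2ML^2)$, and has its poles
on $\Gamma$. By the case $L=0$ of~\eqref{eq:tail},
\[
 \|P^T-f_0(P)\|\le2Ae^{-L}+4A2^{-L}\le\eta.
\]
Finally, let $f(u)=\frac12\bigl(f_0(u)+\overline{f_0(\overline u)}\bigr)$. Since
$P$ is real, its spectrum is closed under conjugation and $f(P)=\re f_0(P)$.
\end{proof}

\section{Learning the Logistic Class}\label{sec:learning}

We use two standard facts. The first is Warren's theorem~\cite{warren1968}, in
the form given in~\cite{goldberg1995}.
\begin{itemize}
\item[(W)] Any $k$ polynomials of degree at most $\Delta\ge1$ on $\mathbb R^p$
realize at most $(8e\Delta k)^p$ sign vectors in $\{-,0,+\}^k$.
\end{itemize}
The second is the guarantee of the progressive mixture rule, which averages the
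successive Bayes predictors for the uniform prior on a
list~\cite{barron1987,yang1999}.
\begin{itemize}
\item[(A)] Given a finite list $V$ of functions into $(0,1)$ and $m$ examples
from any target $q$, one can return $\widehat q$ with
$\E\KL_\mu(q\|\widehat q)\le\min_{v\in V}\KL_\mu(q\|v)+(\log|V|)/m$.
\end{itemize}
We also use the inequality $\KL(u\|v)\le(u-v)^2/(v(1-v))$.

For a generator $g$, let $P_g$ be the transition matrix of the window of the
last $d$ tokens. Then $q_g=P_g^T\mathbf e$, where $\mathbf e$ is the indicator
that the newest token is $1$. In this section $n=2^d$, and we set
$\Phi(d,T,0)=d^2+d\log T$.

\begin{lemma}\label{lem:count}
Let $0\le\eta\le1/4$. There are real functions $\widetilde q_g$,
$g\in\mathcal L_d$, with $\|\widetilde q_g-q_g\|\le\eta$ and the following
property. For any $k$ pairs $(x_i,t_i)\in\{0,1\}^d\times\mathbb R$, the vector
of signs of $\widetilde q_g(x_i)-t_i$ takes at most
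$\exp\bigl(C(\Phi(d,T,\eta)+d\log k)\bigr)$ values as $g$ varies.
\end{lemma}
\begin{proof}
Let $f$ be either $u\mapsto u^T$ or the function from Lemma~\ref{lem:rational},
whichever has the smaller degree bound $D$. For $\eta=0$, take $u^T$. Then
$\log D\le Cd+2\log\min\{T,\log(1/\eta)\}$. Define
$\widetilde q_g=f(P_g)\mathbf e$.

Put $y=(e^b,e^{w_1},\ldots,e^{w_d})$. The nonzero entries in row $x$ of $P_g$
are $1/(1+o_x)$ and $o_x/(1+o_x)$, where $o_x$ is a monomial in $y$ of degree at
most $d+1$. Let $\Pi=\prod_x(1+o_x)$, and write $f=f_1/f_2$ in lowest terms. The
matrices $F_j=\Pi^Df_j(P_g)$ have polynomial entries of degree at most
$Dn(d+1)$, and $F_2$ is invertible for every positive $y$. Since
$f(P_g)=F_1\operatorname{adj}(F_2)/\det F_2$, the sign of
$\widetilde q_g(x)-t$ is the sign of
\[
 \bigl((F_1\operatorname{adj}(F_2)\mathbf e)_x-t\det F_2\bigr)\det F_2.
\]
This is a polynomial of degree at most $2Dn^2(d+1)$ in $d+1$ variables. The
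lemma follows from~(W).
\end{proof}

The next lemma gives the learner. Its first stage is what avoids an additional
term $d\log(1/\eps)$.

\begin{lemma}\label{lem:learner}
Let $m\ge1$ and $\eta=1/(80n(m+1))$. There is a learner for $\mathcal L_d$ that
uses $2m$ examples and has error at most $C\Phi(d,T,\eta)/m$ with probability at
least $4/5$.
\end{lemma}
\begin{proof}
Let $\psi(u)=\arcsin\sqrt u$ on $[0,1]$, extended by constants to $\mathbb R$.
For $u\in[0,1]$, this is the angle of the unit vector $(\sqrt{1-u},\sqrt u)$.
Comparing an arc with its chord gives, for $u\in[0,1]$ and $v\in(0,1)$,
\begin{equation}\label{eq:angle}
 (\psi(u)-\psi(v))^2\le\frac52\min\left\{\frac{(u-v)^2}{v(1-v)},\,2|u-v|\right\}.
\end{equation}

Let $q$ be the target. Among the first $m$ examples, let $N_x$ be the number
with prompt $x$, and let $\overline q(x)$ be their average answer, or $0$ if
$N_x=0$. Set $h_x=1/(4\sqrt{n(N_x+1)})$. Conditioning on $N_x$ and
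using~\eqref{eq:angle} gives
\[
 \E\bigl[(N_x+1)(\psi(\overline q(x))-\psi(q(x)))^2\bigr]\le5.
\]
Since $N_x$ is binomial, we also have $\E[\mu(x)/(N_x+1)]\le1/m$. By Markov's
inequality and a union bound, with probability at least $9/10$ both of the
following hold:
\begin{align}
 &|\psi(q(x))-\psi(\overline q(x))|\le40nh_x\qquad(x\in\{0,1\}^d),
 \label{eq:box}\\
 &\sum_x\mu(x)h_x^2\le\frac5{4m}.\label{eq:mass}
\end{align}

We now build a list $V$. For every $g$ such that $q_g$
satisfies~\eqref{eq:box} in place of $q$, round $\psi(\widetilde q_g(x))$ to the
nearest multiple $\beta_g(x)$ of $h_x$ in $[h_x,\pi/2-h_x]$, breaking ties
downward. Put the function $v_g=\sin^2\beta_g$ in $V$. By~\eqref{eq:angle},
$|\psi(\widetilde q_g(x))-\psi(q_g(x))|\le\sqrt{5\eta}\le h_x$, and hence
\begin{equation}\label{eq:rounding}
 |\beta_g(x)-\psi(q_g(x))|\le3h_x.
\end{equation}
By~\eqref{eq:box} and~\eqref{eq:rounding}, $\beta_g(x)$ takes $O(n)$ values for
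each $x$. It is a monotone function of $\widetilde q_g(x)$, so $v_g$ is
determined by $O(n^2)$ fixed comparisons of the kind in Lemma~\ref{lem:count}.
Thus $\log|V|\le C\Phi(d,T,\eta)$.

Suppose that~\eqref{eq:box} and~\eqref{eq:mass} hold, and let $g$ be the true
generator. Fix $x$ and write $\alpha=\psi(q(x))$ and $\beta=\beta_g(x)$. Then
$\sin2\beta\ge h_x$, so $|\sin(\alpha+\beta)|\le\sin2\beta+3h_x\le4\sin2\beta$.
Therefore,
\[
 \KL(q(x)\|v_g(x))
 \le\frac{4\sin^2(\alpha-\beta)\sin^2(\alpha+\beta)}{\sin^22\beta}
 \le576h_x^2.
\]
By~\eqref{eq:mass}, $\KL_\mu(q\|v_g)\le720/m$. The learner applies~(A) to $V$
and the remaining $m$ examples, and returns $1/2$ if $V$ is empty. By Markov's
inequality, its error is at most $10(720+\log|V|)/m$ with conditional
probability at least $9/10$.
\end{proof}

\section{Shattering with a Prescribed Margin}\label{sec:shattering}

We prove the lower bounds in three steps. We first simulate a recursion with
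several gates by one logistic generator. We then use such a recursion to
shatter many prompts with nearly equal margins. Finally, we apply Fano's
inequality.

\subsection{Implementing Several Gates with One Generator}

A \emph{recursion with $k$ tracks and memory $H$} starts from bits $X_{v,s}$,
where $v\in[k]$ and $1-H\le s\le0$. In each round $s\ge1$, track $v$ has the
score
\[
 b_v+\sum_{u\ne v}\sum_{h=1}^Hc_{vuh}X_{u,s-h}.
\]
The new bits $X_{v,s}$ are independent given the past. A \emph{logistic} track
equals $1$ with probability $\sigma$ of its score. A \emph{threshold} track has
a score that is never zero, and equals $1$ when the score is positive. Note that
no track reads itself.

Simulations by a single neuron appear in~\cite{joshi2025,magen2026}, and we
follow~\cite{doron2026vc} in separating the coefficients by their residues. The
version below permits any constant number of sampled tracks and any horizon.

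\begin{lemma}\label{lem:simulation}
Let $B=4^{k+4}$, $d\ge B(H+1)$, and $S=\lceil T/B\rceil$. There is a map from
initial conditions $X$ to prompts $\widehat X\in\{0,1\}^d$, depending only on
$k,H,d,T$, with the following property. For every recursion and every $\eta>0$,
some $g\in\mathcal L_d$ satisfies
$|q_g(\widehat X)-\Pr(X_{1,S}=1\mid X)|\le\eta$ for all $X$.
\end{lemma}
\begin{proof}
Only finitely many bits are generated. We may therefore assume that all tracks
are logistic, after multiplying each threshold score by a large constant. Add
three \emph{clock} tracks $k+1,k+2,k+3$, which always equal $1$. For
$v\in[k+3]$, choose $\pi(v)\in[B]$ with $\pi(v)\equiv4^v-4+T\pmod B$. By
uniqueness of base-$4$ expansions,
\begin{equation}\label{eq:sidon}
 \pi(v_1)+\pi(v_2)+\pi(v_3)\bmod B
 \quad\text{determines the multiset }\{v_1,v_2,v_3\},
\end{equation}
and the same holds for two summands. The \emph{intended sequence} has the bit
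$X_{v,s}$ at time $(s-1)B+\pi(v)$ and zeros at all other times. Let $\widehat X$
be its part at times $1-d,\ldots,0$. Its bit at time $T$ is $X_{1,S}$.

Let $G$ be a large number. For $v\in[k]$, set $c_{v,k+1,1}=b_v$. For each clock
$v$, set $c_{vu1}=G$ for one other clock $u$. All other coefficients involving
clocks are zero. In~\eqref{eq:model}, take $b=0$ and
\begin{align}
 &w_{hB+\pi(v)-\pi(u)}=c_{vuh}&&(u\ne v,\ h\in[H]),\label{eq:program}\\
 &w_\ell=-G^2&&(\ell\in[B],\ \ell\not\equiv\pi(v)-\pi(u)\text{ for all }u,v),
 \label{eq:inhibit}
\end{align}
where congruences are modulo $B$. All other weights are zero. These indices lie
in $[d]$ and are distinct by~\eqref{eq:sidon}. Suppose that the intended
sequence has been produced before time $t\ge1$.

First let $t\equiv\pi(v')$ for some track $v'$. The weights
in~\eqref{eq:inhibit} multiply zeros. The weight $c_{vuh}$ multiplies a bit of a
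track $u'$ only if $\pi(v')-\pi(u')\equiv\pi(v)-\pi(u)$, and
by~\eqref{eq:sidon} this forces $(v',u')=(v,u)$. Thus the score at time $t$ is
exactly the score of track $v'$ in the recursion, or $G$ if $v'$ is a clock.

Now let $t\not\equiv\pi(v)$ for all $v$. We claim that for some clock $a$, the
residue $t-\pi(a)$ is not of the form $\pi(v)-\pi(u)$. Otherwise,
$t\equiv\pi(a)+\pi(v_a)-\pi(u_a)$ for each clock $a$, where
$u_a\notin\{a,v_a\}$ by the assumption on $t$. For distinct clocks $a,a'$,
\eqref{eq:sidon} gives $\{a,v_a,u_{a'}\}=\{a',v_{a'},u_a\}$. Hence $u_a=u_{a'}$,
and then $v_a=a'$. This cannot hold for both choices of $a'$, which proves the
claim. Consequently, a weight in~\eqref{eq:inhibit} multiplies the latest bit of
a clock, and the score is at most $-G^2+3G+O(1)$ as $G\to\infty$.

It follows that the law of the first $T$ generated bits converges to that of the
intended sequence as $G\to\infty$, for each of the finitely many initial
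conditions.
\end{proof}

\subsection{Extracting Digits with a Two-Way Counter}

\begin{lemma}\label{lem:digits}
For $d\ge d_0$, there is an integer $r\ge cd$ with the following property. Let
$1\le N\le2^r$ and $0<\gamma\le1/4$, and suppose that
\begin{equation}\label{eq:budget}
 \min\{T/d-1,\ \log(1/(3\gamma))\}\ge160\cdot16^N.
\end{equation}
Then there are prompts $x^{i,j}$, for $i\in[r]$ and $0\le j<N$, such that every
labeling $\lambda$ has some $q_\lambda\in\Q_{d,T}$ with
\[
 \gamma\le(2\lambda_{i,j}-1)\bigl(q_\lambda(x^{i,j})-1/2\bigr)\le3\gamma
 \qquad\text{for all }i,j.
\]
\end{lemma}
\begin{proof}
The recursion below has a constant number of tracks, so $B$ in
Lemma~\ref{lem:simulation} is an absolute constant. Set
$r=\lfloor(d/B-1)/2\rfloor$, $H=2r$, and $S=\lceil T/B\rceil$. Let $K$ be the
number of integers $3\le s\le S$ with $s\equiv S\pmod H$. Then
$K\ge(S-2)/H\ge T/d-1$. Define $\tau>0$ by $(1+\tau)^{-K}=3\gamma$. Then
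$K\tau\ge\log(1/(3\gamma))$, so~\eqref{eq:budget} gives
\begin{equation}\label{eq:large}
 \min\{K,K\tau\}\ge160\cdot16^N.
\end{equation}

As in~\cite{doron2026vc}, we store labels in base $4$. Define
\[
 \alpha_i=4^{-N-1}+\sum_{j=0}^{N-1}2\lambda_{i,j}4^{-j-1}\in(0,1),
 \qquad
 \phi_{i,j}=2\pi4^j\alpha_i\in(0,2\cdot4^N).
\]
The fractional part of $4^j\alpha_i$ exceeds $\lambda_{i,j}/2$ by a number
between $0$ and $1/6+1/16<1/4$. Hence
\begin{equation}\label{eq:cosine}
 (1-2\lambda_{i,j})\cos(\phi_{i,j}-\pi/4)\ge1/\sqrt2.
\end{equation}
The \emph{address} of $(i,j)$ is the $H$-bit string consisting of the $i$th unit
vector in $\{0,1\}^r$ and the $r$ binary digits of $j$. The number
$\log(\phi_{i,j}/(K\tau))=\log(2\pi\alpha_i/(K\tau))+j\log4$ is a linear
function of the address. We use the following tracks.
\begin{itemize}
\item Two address tracks satisfy $a'_s=a_{s-1}$ and $a_s=a'_{s-H+1}$. We
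initialize them so that $a$ has period $H$ and $(a_{s-1},\ldots,a_{s-H})$ is the
address whenever $s\equiv S-2\pmod H$.
\item Three logistic tracks $\chi,\zeta,\xi$ supply coins. The first two have
constant scores, with $\Pr(\chi_s=1)=\tau/(1+\tau)$ and $\Pr(\zeta_s=1)=1/2$.
The score of $\xi_s$ is the above linear function of
$(a_{s-1},\ldots,a_{s-H})$.
\item Two tracks hold the binary digits of a counter $W_s\in\mathbb Z_4$, with
\[
 W_s=W_{s-H}+\chi_{s-2}\bigl(2\max\{\xi_{s-2},\zeta_{s-2}\}-1\bigr).
\]
Each digit is a Boolean function of five bits that vanishes on the zero input.
Write it as an OR of ANDs of literals. Each AND has its own threshold track and
is evaluated in round $s-1$, and the OR is evaluated in round $s$. Track $1$ is
the high digit.
\end{itemize}
All tracks other than $a,a'$ are initially zero, so the initial conditions do
not depend on $\lambda$.

Fix $(i,j)$, and write $\phi=\phi_{i,j}$ and $\rho=\phi/(K\tau+\phi)$. We have
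$W_s=0$ for $s\le2$. Thus $W_S$ is a sum of $K$ independent increments, in each
of which $\Pr(\xi=1)=\rho$. A nonzero increment equals $1$ with probability
$(1+\rho)/2$ and $-1$ otherwise. Therefore,
\[
 \E\,\ii^{W_S}=\left(\frac{1+\ii\tau\rho}{1+\tau}\right)^K
 =3\gamma(1+\ii\tau\rho)^K.
\]
By~\eqref{eq:large}, $0\le\phi-K\tau\rho\le\phi^2/(K\tau)\le1/40$. Since
$|\log(1+u)-u|\le|u|^2$ for $|u|\le1/2$, we also have
$|K\log(1+\ii\tau\rho)-\ii K\tau\rho|\le\phi^2/K\le1/40$. Hence
$|(1+\ii\tau\rho)^K-e^{\ii\phi}|\le e^{1/20}-1<0.06$.
The high digit of $W$ equals $\frac12-\frac12\re((1-\ii)\ii^W)$, so
\[
 \Pr(X_{1,S}=1)-\frac12
 =-\frac{3\gamma}{\sqrt2}\bigl(\cos(\phi-\pi/4)+\delta\bigr)
 \qquad\text{for some }|\delta|<0.06.
\]
By~\eqref{eq:cosine}, this quantity times $2\lambda_{i,j}-1$ lies between
$1.3\gamma$ and $2.3\gamma$. Lemma~\ref{lem:simulation} with $\eta=\gamma/4$
gives the prompts and the generator.
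\end{proof}

\subsection{Choosing the Prompt Distribution}

\begin{lemma}\label{lem:fano}
Let $N\ge12$, and let $\mu$ give mass $\beta/N$ to each of $x_1,\ldots,x_N$.
Suppose that targets $q_\lambda$, $\lambda\in\{0,1\}^N$, satisfy
$(2\lambda_i-1)(q_\lambda(x_i)-1/2)\ge\gamma$ for all $i$, and that
$\KL_\mu(q_\lambda\|v)\le J$ for one fixed function $v$. Then attaining squared
error $\beta\gamma^2/8$ with probability $2/3$ for every $\lambda$ requires at
least $N/(8J)$ examples.
\end{lemma}
\begin{proof}
Take $\lambda$ uniformly at random. A predictor with this error, rounded at
$1/2$, recovers all but at most $N/8$ labels. By Hoeffding's inequality, a
Hamming ball of radius $N/8$ contains at most an $e^{-9N/32}$ fraction of all
labelings. The mutual information between $\lambda$ and $m$ examples is at most
$mJ$. Fano's inequality for approximate recovery~\cite{duchi2013} gives
$2/3\le(mJ+\log2)/(9N/32)$. Thus $mJ\ge3N/16-\log2\ge N/8$.
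\end{proof}

We now put the pieces together, starting with the fat-shattering dimension.

\begin{proof}[Proof of Theorem~\ref{thm:fat}]
Suppose that $N$ prompts are shattered with margin $\gamma$. The functions of
Lemma~\ref{lem:count} with $\eta=\gamma/2$ then realize $2^N$ sign vectors.
Since $N\le2^d$, we get $N\le C(\Phi(d,T,\gamma/2)+d^2)\le C\Phi(d,T,\gamma)$.
For the pseudo-dimension, take $\eta=0$.

For the lower bound, let $d\ge d_0$ and $T\ge d^2$, and put
$\Lambda=\min\{T,\log(1/\gamma)\}$.

\emph{Case 1: $\Lambda\le2^d$.} Here $\Phi(d,T,\gamma)\le2d^2$.
By~\cite[Theorem~1]{doron2026vc}, the maps $x\mapsto z_T$ given by the
recursions $z_t=\ind{\sum_{\ell=1}^dw_\ell z_{t-\ell}\ge1}$ shatter at least
$d^2/3024^2$ prompts. For each $w$, lower the threshold slightly so that no
decision changes and no score equals it. Scaling the scores then gives logistic
generators whose answer probabilities converge to the deterministic answers.
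Thus these prompts are shattered around $1/2$ with any margin below $1/2$.

\emph{Case 2: $\Lambda>2^d$.} Here $\Phi(d,T,\gamma)\le3d\log\Lambda$. Take
$N=\min\{2^r,\lfloor\frac18\log_2\Lambda\rfloor\}$. For large $d$, the left side
of~\eqref{eq:budget} is at least
$\Lambda/d-2\ge160\sqrt\Lambda\ge160\cdot16^N$. Lemma~\ref{lem:digits} shatters
$rN\ge c\min\{d\log\Lambda,2^{cd}\}$ prompts.

The lower bound on the pseudo-dimension follows by taking $\gamma=e^{-T}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\Phi=\Phi(d,T,\eps)$, and apply Lemma~\ref{lem:learner} with
$m=\lceil a\Phi/\eps\rceil$, where $a\ge3$. Since $\Phi\le2d^2/\eps$, we have
$\log(1/\eta)\le Cd\log(a)\log(1/\eps)$, and so
$\Phi(d,T,\eta)\le C\Phi\log a$. The error is at most $C\eps(\log a)/a$, which
is at most $\eps$ for a large absolute constant $a$.

For the lower bound, set $\gamma=\sqrt{8\eps}\le1/5$. Then
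$\log(1/\gamma)\ge\frac14\log(1/\eps)$, so $\Phi(d,T,\gamma)\ge c\Phi$. Consider
the two cases of the previous proof. In Case~2, let $\mu$ be uniform on the $rN$
prompts. Since all margins are at most $3\gamma$, Lemma~\ref{lem:fano} applies
with $\beta=1$, $v=1/2$, and $J=36\gamma^2=288\eps$.

In Case~1, we need $\Omega(d^2/\eps)$ examples. This is the lower bound
in~\eqref{eq:known}, and we include the argument for squared error. Let
$x_0,\ldots,x_N$ be the shattered prompts. Choose targets with margin $1/5$ on
$x_1,\ldots,x_N$ and with $q_\lambda(x_0)\le\eps$. Put $\beta=200\eps$ and give
$x_0$ the mass $1-\beta$. With $v(x_0)=\eps$ and $v=1/2$ elsewhere,
Lemma~\ref{lem:fano} applies with margin $1/5$ and
$J=\beta\log2+2\eps=O(\eps)$.
\end{proof}

\section{Extending to General Generators}\label{sec:general}

Now let $n=|\Sigma|^d$. Let $\mathcal N(\gamma)$ be the least number of parts in
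a partition of $\G$ such that $\|P_g^T-P_{g'}^T\|\le\gamma$ whenever $g,g'$ are
in the same part. Choose one $q_g$ from each part and clip it to
$[\gamma,1-\gamma]$. For $\gamma\le1/2$, every target has KL error at most
$8\gamma$ to one of these functions. By~(A) and Markov's inequality,
\begin{equation}\label{eq:cover}
 m(\G,T,\eps)\le C\bigl(1+\log\mathcal N(\eps/48)\bigr)/\eps.
\end{equation}

To bound $\mathcal N$, we replace the horizon by a random time. Let $(Y_t)$ be a
chain with transition matrix $P$, and let $\tau$ be independent of it, with
$\Pr(\tau=t)=\frac1{T+1}\bigl(\frac T{T+1}\bigr)^t$ for $t\ge0$. Let
$\nu^P_{k,i}$ be the law of $(Y_\tau,\tau\bmod k)$ when $Y_0=i$.

\begin{lemma}\label{lem:geometric}
All stochastic $n\times n$ matrices $P,Q$ satisfy
\[
 \|P^T-Q^T\|\le Cn^7\max_{k\in[3n],\,i\in[n]}\|\nu^P_{k,i}-\nu^Q_{k,i}\|_1.
\]
\end{lemma}
\begin{proof}
Denote the maximum by $\delta$, and fix $z=z(\theta)\in\Gamma$. Let $\omega$ be
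a root of unity of order at most $3n$ nearest to $e^{\ii\theta}$, and put
$\zeta=(1+1/T)\omega$. Expanding in a geometric series gives
\[
 R_P(\zeta)_{ij}=T\,\E\bigl[\omega^{-\tau-1}\ind{Y_\tau=j}\mid Y_0=i\bigr].
\]
Hence $\|R_P(\zeta)-R_Q(\zeta)\|\le T\delta$. By~\eqref{eq:contour},
$|z-\zeta|\le\kappa(\theta)/2+2\dist(\theta)\le(1/2+2M)\kappa(\theta)$. Thus,
by~\eqref{eq:cauchy}, the matrix $R_P(z)(\zeta I-P)=I+(\zeta-z)R_P(z)$ has norm
at most $5M$, and likewise for $Q$. Next,
\[
 R_P(z)-R_Q(z)
 =R_P(z)(\zeta I-P)\bigl(R_P(\zeta)-R_Q(\zeta)\bigr)(\zeta I-Q)R_Q(z),
\]
since both sides equal $R_P(z)(P-Q)R_Q(z)$. Therefore
$\|R_P(z)-R_Q(z)\|\le25M^2T\delta$. By~\eqref{eq:cauchy} and the case $L=0$
of~\eqref{eq:tail}, $\|P^T-Q^T\|\le25M^2A\delta\le Cn^7\delta$.
\end{proof}

An \emph{absorbing walk} has transient and absorbing states, and leaves each
transient state along an edge chosen proportionally to nonnegative weights. We
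require that some absorbing state is reachable from every state. The law
$\nu^P_{k,i}$ is the absorption law of such a walk on the transient states
$[n]\times\mathbb Z_k$, started at $(i,0)$. The edge from $(j,a)$ to $(j',a+1)$
has weight $P_{jj'}$, and an edge of weight $1/T$ leads from $(j,a)$ to an
absorbing copy of $(j,a)$.

Choose one outgoing edge at each transient state without creating a cycle, and
weight this forest by the product of its edge weights. The forest
formula~\cite{freidlin1984,pitman2018} states that the probability of absorption
at $a$ from $i$ is the weighted fraction of forests in which the path from $i$
ends at $a$. It has the following well-known consequence.
\begin{itemize}
\item[(F)] If a walk has at most $N$ transient states and each weight changes by
a factor in $[e^{-\eta},e^\eta]$, then each absorption probability changes by a
factor in $[e^{-2N\eta},e^{2N\eta}]$.
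\end{itemize}

\subsection{Counting the Behaviors of a Network}

We combine the layer-by-layer partition of parameter space used in VC
bounds~\cite{bartlett1998} with the elimination of states without
subtraction~\cite{grassmann1985,chen2024}. As in~\cite{kyng2016}, we eliminate a
constant fraction of the states at a time.

\begin{lemma}\label{lem:network}
Every $(p,s)$-network satisfies $\log\mathcal N(\gamma)\le Cp\,\ell^2(\ell+s)$
for $0<\gamma\le1/2$, where $\ell=\log(n/\gamma)$.
\end{lemma}
\begin{proof}
Set $N=3n^2$ and $\eta=(\gamma/n)^{C_1}$, where $C_1$ is a large absolute
constant. We repeatedly refine a partition of $\mathbb R^p$, whose parts we call
\emph{cells}.

Each of the $n$ programs unrolls into a tree with at most $3^s$ branching nodes.
The value at a node is a ratio of polynomials of degree at most $2^s$, whose
denominator is nonzero when the node is reached. Partition $\mathbb R^p$ by the
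signs of the numerators and denominators at the branching nodes. By~(W), there
are $e^{O(p(\ell+s))}$ cells. Fix one of them. On it, the at most $n^2$ logits
are fixed rational functions of $\theta$. Let $V$ be the linear span of these
functions and the constants. Using a common denominator, the sign of any
$f\in V$ on the cell is the sign of a polynomial of degree at most $2n^22^s$.

A \emph{term} is the zero function or a function $e^f$ with $f\in V$. Positive
constants are terms, and so are products of terms and quotients by nonzero
terms. Sums need a refinement of the partition. Given $k\le n^{O(1)}$ terms,
including the constant $1$, a \emph{round} splits the current cell according to
the signs of $f-f'-j\eta$. Here $f,f'$ range over the exponents of the nonzero
terms, and $j$ over the integers with
$|j|\le\lceil\eta^{-1}\log(k/\eta)\rceil$. By~(W), a round splits a cell into
$e^{O(p(\ell+s))}$ cells.

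\medskip\noindent
\textbf{Claim 1.} On each new cell, every sum of some of the $k$ terms is within
a factor $e^{\pm2\eta}$ of a single term. Each of the $k$ terms that is bounded
by $2$ varies by $O(\eta)$ over the cell.

\noindent\emph{Proof.}
Consider a nonzero sum. One of its exponents $f^*$ is largest throughout the
cell. Write the sum as $e^{f^*}S$, where $S=\sum e^{f-f^*}\ge1$. Each summand of
$S$ is either at most $\eta/k$ throughout the cell, or varies by a factor of at
most $e^\eta$. Hence $S(\theta)\le e^\eta S(\theta')+\eta\le e^{2\eta}S(\theta')$
for all $\theta,\theta'$ in the cell. The term $S(\theta')e^{f^*}$, for a fixed
$\theta'$, is the required approximation. The second assertion follows from the
comparisons with the constant $1$.\hfill$\blacksquare$

\medskip
The next claim lets us truncate a geometric series with small relative error in
every entry.

\medskip\noindent
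\textbf{Claim 2.} Let $D$ be a nonnegative square matrix of size at most $N$
with row sums at most $1/2$, and let $G=\sum_{t\ge0}D^t$. There is a power of
two $L=O(N\log(1/\eta))$, independent of $D$, such that
$\sum_{t<L}D^t\ge e^{-\eta}G$ entrywise.

\noindent\emph{Proof.}
Consider the walk with weights $D$ in which each state $j$ also has an edge of
weight $1-(D\mathbf1)_j$ to its own absorbing state. Its absorption
probabilities are $G_{ij}(1-(D\mathbf1)_j)$. Put $\lambda=1+1/(4N)$. Replacing
$D$ by $\lambda D$ changes every weight by a factor between $1-1/(4N)$ and
$\lambda$, hence within $e^{\pm1/(2N)}$. By~(F),
$\sum_t\lambda^tD^t\le\frac43eG\le4G$. Thus
$\sum_{t\ge L}D^t\le4\lambda^{-L}G$, and it suffices to have
$4\lambda^{-L}\le\eta/2$.\hfill$\blacksquare$

\medskip
We now process, in parallel, the $3n^2$ absorbing walks that define the laws
$\nu_{k,i}$ for $P_{g_\theta}$. After rescaling the edges out of each state,
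their weights are $e^{u_\theta(x,a)}$ and $T^{-1}\sum_ae^{u_\theta(x,a)}$. One
round replaces them by terms, up to factors $e^{\pm2\eta}$. A \emph{stage}
transforms a walk whose weights are terms as follows.
\begin{enumerate}
\item Delete the loops, which does not affect the absorption law. Let
$U=U(\theta)$ be the resulting matrix of transition probabilities. One round
approximates the total weight leaving each state, and so gives terms within
factors $e^{\pm2\eta}$ of the entries of $U$. After a second round, each entry
of $U$ varies by $O(\eta)$ over the cell. If the starting state is the only
transient state, stop.
\item Choose a set $F$ containing at least $1/16$ of the other transient states,
such that $U_{FF}$ has row sums at most $1/2$ throughout the cell. To see that
$F$ exists, fix one point of the cell and select each of these states
independently with probability $1/8$. Since there are no loops, a selected state
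sends mass at most $1/4$ to the selected states with conditional probability at
least $1/2$. Keep the selected states for which this happens. The expected
fraction kept is at least $1/16$, and elsewhere in the cell the row sums are at
most $1/4+O(N\eta)\le1/2$.
\item Let $E$ be the set of states outside $F$. The walk observed only on $E$
has the same absorption law. Its weights are the transient rows of
$U_{EE}+U_{EF}\bigl(\sum_{t\ge0}U_{FF}^t\bigr)U_{FE}$. Using Claim~2, replace
the series by
\[
 \sum_{t<L}U_{FF}^t=\prod_{0\le j<\log_2L}\bigl(I+U_{FF}^{2^j}\bigr).
\]
Starting from the terms of step~1, evaluate the new weights by repeated
squaring. This takes $O(\log L)$ matrix sums and products. After each of them,
use one round to replace the entries by terms.
\end{enumerate}
A squaring doubles the error in the logarithms of the entries, and each round
adds at most $2\eta$ to it. The new weights are therefore correct up to factors
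$e^{\pm O(L\eta)}$. In particular, they have the correct zeros, so they define
an absorbing walk. By~(F), a stage changes the absorption law from the starting
state by factors $e^{\pm O(NL\eta)}$.

The process stops after $O(\log N)$ stages. The absorption law is then a row of
$U$, and varies by $O(N\eta)$ in $\ell_1$ over the cell. Hence each original law
$\nu_{k,i}$ varies by $O(NL\eta\log N)$ in $\ell_1$ over a final cell. If $C_1$
is large enough, Lemma~\ref{lem:geometric} shows that $P_{g_\theta}^T$ varies by
at most $\gamma$. Each final cell arises from $O(\log N\log L)=O(\ell^2)$
rounds, so there are $e^{O(p\ell^2(\ell+s))}$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:networks}]
Apply Lemma~\ref{lem:network} with $\gamma=\eps/48$, and substitute
into~\eqref{eq:cover}.
\end{proof}

\subsection{Counting the Behaviors of an Arbitrary Class}

By Lemma~\ref{lem:geometric} and~(F) with $N=3n^2$, stochastic matrices $P,Q$
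satisfy, for every $T$ and $\eta>0$,
\begin{equation}\label{eq:perturbation}
 e^{-\eta}P\le Q\le e^\eta P\ \text{entrywise}
 \quad\Longrightarrow\quad
 \|P^T-Q^T\|\le Cn^9\eta.
\end{equation}
For $\eta>n^{-2}$ the conclusion is trivial. This is an analogue, for a single
time $T$, of O'Cinneide's bound for stationary laws~\cite{ocinneide1993}.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Set $\eta=c\eps/n^9$ and $J=\lceil\eta^{-1}\log(nT/\eta)\rceil$. Partition $\G$
according to the bits $\ind{g(a\mid x)>e^{-j\eta}}$, for all $x,a$ and
$0\le j\le J$. By Sauer's lemma, there are at most $(n^2(J+1)+1)^p$ parts.

Call a probability \emph{small} if it is at most $e^{-J\eta}\le\eta/(nT)$. Two
generators in the same part have small entries in the same positions, and their
other entries agree up to factors $e^{\pm\eta}$. In both transition matrices,
delete the small entries and normalize the rows. This changes each matrix by at
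most $2\eta/T$, and so changes its $T$th power by at most $2\eta$. The two new
matrices agree entrywise up to factors $e^{\pm3\eta}$.
By~\eqref{eq:perturbation}, the original $T$th powers differ by at most
$Cn^9\eta\le\eps/48$, if $c$ is small enough. Since
$\log J\le C(\log(n/\eps)+\log\log T)$, the first bound follows
from~\eqref{eq:cover}. If all nonzero probabilities are at least $e^{-R}$, take
$J=\lceil R/\eta\rceil+1$ instead. The small entries are then zero, and the same
argument applies.

For the lower bound, we construct two classes with $d=1$. In both, a generator
is indexed by integers $k_1,\ldots,k_p\in\{0,\ldots,2^N-1\}$, and every
transition probability is a monotone function of a single $k_i$. Two threshold
tests that are monotone in the same $k_i$ realize at most three patterns, so the
pseudo-dimension is at most $p$. The tokens $0$ and $1$, and all unused tokens,
are absorbing. Let $\lambda_{i,j}$ be the $j$th most significant of the $N$ bits
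of $k_i$.

\emph{The term $\log n$.}
This is bit extraction by binary search. Take $N=\lfloor\frac15\log_2n\rfloor$.
Use tokens $(i,j,y)$, where $i\in[p]$, $j\in[N]$, and $y$ is a binary string of
length less than $j$. There are at most $pN2^N\le n-2$ of them. At $(i,j,y)$,
let $e$ indicate whether $k_i$ is at least the $N$-bit number $y10\cdots0$. Move
to $(i,j,ye)$ if $|y|+1<j$, and to the token $e$ otherwise. Starting from the
empty string, the generator reaches the token $\lambda_{i,j}$ within $N\le T$
steps.

\emph{The term $\log\log T$.}
Take the largest $N$ with $9^{2^N}\le\lfloor T/2\rfloor$, so that
$N=\Theta(\log\log T)$. Use the $2pN\le n-2$ tokens $(i,j,1)$ and $(i,j,0)$.
From $(i,j,1)$, move to $1$ with probability $\rho_1$ and otherwise to
$(i,j,0)$. From $(i,j,0)$, move to $0$ with probability $\rho_0$ and otherwise
to $(i,j,1)$. Here
\[
 \rho_1=9^{-k_i-1}3^{\lambda_{i,j}},
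 \qquad
 \rho_0=9^{-k_i-1}3^{1-\lambda_{i,j}},
\]
and both decrease with $k_i$. From $(i,j,1)$, the probability of eventually
reaching $1$ is $\rho_1/(\rho_0+\rho_1-\rho_0\rho_1)$. It is at least $3/4$ if
$\lambda_{i,j}=1$, and at most $3/11$ otherwise. The probability of not being
absorbed by time $T$ is at most
$\exp(-(\rho_0+\rho_1)\lfloor T/2\rfloor)\le e^{-4}$.

In both classes, $pN$ prompts are shattered around $1/2$ with margin $1/5$. Put
$\beta=200\eps$ and give the token $0$ the remaining mass $1-\beta$.
Lemma~\ref{lem:fano}, with $v(0)=0$, $v=1/2$ elsewhere, and $J=\beta\log2$,
shows that $cpN/\eps$ examples are necessary. The class with the larger $N$
proves the theorem.
\end{proof}

\end{document}
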